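\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}

\title{A short proof of the Toda--Pfaff factorization\\ of $\tau$-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\TT}{\tilde\tau}
\newcommand{\BC}{{\mathbb C}}
\newcommand{\BZ}{{\mathbb Z}}
\newcommand{\pl}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\qed}{\leavevmode\unskip\nobreak\hfill\rule{1.1ex}{1.1ex}\medbreak}
\newenvironment{proof}[1][Proof]{\medskip\noindent{\it #1:\/} }{\qed}
\newenvironment{remark}{\medskip\noindent\underline{\it Remark:\/} }{\medbreak}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Adler, Shiota and van Moerbeke showed that a 2-Toda $\tau$-function with
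$\tau_n(t,s)=(-1)^n\tau_n(-s,-t)$ splits, at the points
$(t+[\al],-t-[\beta])$, into a product of two Pfaff $\tau$-functions.
For $\tau$-functions given by a skew-symmetric moment matrix
(semi-infinite, or bi-infinite with convergent truncations), we reduce
this theorem to a $2\times2$ matrix by row operations and one
orthogonal projection. No 2-Toda theory is used and no square root is
taken. When $\tau$ is known only as a solution of the 2-Toda bilinear
identity, the same $2\times2$ formula comes from one substitution; this
part streamlines the original argument. The bilinear identity of the
Pfaff lattice is also proved in both settings.
\end{abstract}

\tableofcontents

\setcounter{section}{-1}
\section{Introduction}

Let $A$ stand for $\BZ_{\ge0}$ or $\BZ$. Take a matrix
$m_\infty(t,s)=(\mu_{ij}(t,s))_{i,j\in A}$ which is skew-symmetric at
$t=s=0$ and evolves in the times\footnote{
  All functions are formal power series in the times and in
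  $\al,\beta,\ga$. Analytic $\tau$-functions are covered by taking their
  Taylor series at a point of the locus $s=-t$.}
$t=(t_1,t_2,\dots)$ and $s=(s_1,s_2,\dots)$ by
\begin{equation}
\frac{\pl\mu_{ij}}{\pl t_k}=\mu_{i+k,j},\qquad
\frac{\pl\mu_{ij}}{\pl s_k}=-\mu_{i,j+k}.
\label{flow}
\end{equation}
It stays skew-symmetric on the locus $s=-t$. Its upper left corners
$m_n$ therefore define two sequences of functions,
\begin{equation}
\tau_n(t,s)=\det m_n(t,s),\qquad \TT_{2n}(t)=\Pf m_{2n}(t,-t),
\label{def}
\end{equation}
the $\tau$-functions of the 2-Toda lattice and of the Pfaff lattice.
The main theorem of Adler, Shiota and van Moerbeke
\cite[Theorem~2.2]{ASvM} says that the determinants still split into
two Pfaffians after a shift away from the locus:\footnote{
  We write $[\al]=(\al,\al^2/2,\al^3/3,\dots)$ and
  $\xi(t,z)=\sum_{k\ge1}t_kz^k$. The factor $\beta-\al$ appears as
  $\al-\beta$ in \cite{ASvM}. That version holds for $(-1)^n\TT_{2n}$ in
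  place of $\TT_{2n}$; see Section~4.}
\begin{equation}
\begin{aligned}
\tau_{2n}(t+[\al],-t-[\beta])&=\TT_{2n}(t+[\al])\,\TT_{2n}(t+[\beta]),\\
\tau_{2n+1}(t+[\al],-t-[\beta])&=
 (\beta-\al)\,\TT_{2n}(t)\,\TT_{2n+2}(t+[\al]+[\beta]).
\end{aligned}
\label{main}
\end{equation}
Their principal application \cite[Theorem~3.1]{ASvM} is the bilinear
identity\footnote{
  $\Res$ is the coefficient of $w^{-1}$, with the $\tau$-functions
  expanded in powers of $w$ and the exponentials in powers of $w^{-1}$.
  Formulas (\ref{pfaff}) and (\ref{toda}) are (3.1) and (1.12) of
  \cite{ASvM}, with $z=1/w$ in the integral about $\infty$ and $z=w$ in
  the integral about $0$.}
\begin{multline}
\Res\,\TT_{2n}(t-[w])\,\TT_{2m+2}(t'+[w])\,e^{\xi(t-t',1/w)}w^{2m-2n}\\
{}+\Res\,\TT_{2n+2}(t+[w])\,\TT_{2m}(t'-[w])\,e^{\xi(t'-t,1/w)}w^{2n-2m}=0.
\label{pfaff}
\end{multline}

These formulas are used in \cite{ASvM} in two settings, and we prove
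them in both.

\medskip\noindent
(I) {\em A moment matrix is given.} Then $\tau$ and $\TT$ are defined
by (\ref{def}). For $A=\BZ_{\ge0}$ one takes
$m_n=(\mu_{ij})_{0\le i,j<n}$. For $A=\BZ$ one takes the limits, as
$k\to\infty$, of the determinants and Pfaffians of
$(\mu_{ij})_{-2k\le i,j<n}$. These limits are assumed to exist
coefficient by coefficient.

\medskip\noindent
(II) {\em No matrix is given.} Then $(\tau_n)_{n\in A}$, with $\tau_0=1$
if $A=\BZ_{\ge0}$, is assumed to satisfy the symmetry
\begin{equation}
\tau_n(t,s)=(-1)^n\tau_n(-s,-t)
\label{sym}
\end{equation}
and, for all $n,m\in A$, the 2-Toda bilinear identity \cite{UT}
\begin{multline}
\Res\,\tau_n(t-[w],s)\,\tau_{m+1}(t'+[w],s')\,e^{\xi(t-t',1/w)}w^{m-n-1}\\
=\Res\,\tau_{n+1}(t,s-[w])\,\tau_m(t',s'+[w])\,e^{\xi(s-s',1/w)}w^{n-m-1}.
\label{toda}
\end{multline}
Here $\TT_{2n}(t)$ is a square root\footnote{
  The root is a power series if $\tau_{2n}(0,0)\ne0$. In general one may
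  adjoin it to the field of fractions of $\BC[[t]]$. The derivations
  $\pl/\pl t_k$, and hence all Taylor shifts, extend uniquely to an
  algebraic extension, and $t'$ is then read as $t+y$ with $y$ formal.}
of $\tau_{2n}(t,-t)$, whose sign remains to be chosen. The quasiperiodic
solutions of \cite[\S6.2]{ASvM} are of this kind.

\medskip
The original proof goes from (I) to (II) through 2-Toda theory: the
Borel decomposition of $m_\infty$, the Lax equations, the wave functions
and their expression in terms of $\tau$. A residue calculation then
gives the squares of the two formulas (\ref{main}). Finally the roots
are extracted, and the sign is tested on an example. Van de Leur and
Orlov \cite{vdLO} later explained the relation between $\tau$ and $\TT$
by doubling free fermions. Identity (\ref{pfaff}) has also been obtained
from the skew-Borel decomposition \cite{AvM} and from the spin group
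\cite{vdL}.

In case (I), all the steps of the original proof can be dropped. The
shifts change only the last one or two rows and columns of the matrix.
Splitting off the unchanged block leaves matrices of size $1$ and $2$,
from which both formulas (\ref{main}) are read off with their signs.
In case (II) the gain is smaller, because (\ref{toda}) is the hypothesis
and has to be used. We make one substitution, a three-parameter form of
the one in \cite{ASvM}, and it gives both formulas with a single
extraction of roots. If some $\TT_{2n}$ vanishes identically, one further
step is needed, which we take from \cite{ASvM}.

The linear algebra involved is classical. In case (I), our argument
shows that (\ref{main}) is an instance of Cayley's formula for bordered
skew-symmetric determinants \cite{C}; see Knuth \cite{K} for its history.
We do not assume that formula, since the case needed takes a few lines.
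Treating shifts by row operations is a standard device, applied to
Pfaffians for example in \cite{M}. Section~3 is included to make the
passage to (\ref{pfaff}) self-contained, and its ideas are known. It uses
the skew-orthogonal polynomials of \cite{AHvM} and their Cauchy
transforms, in the spirit of \cite{LSXY,M}, and in case (II) it follows
\cite{ASvM}.

\section{Moment matrices and row operations}

This section concerns case (I) with $A=\BZ_{\ge0}$. Define a
skew-symmetric form on $\BC[z]$ by $\la z^i,z^j\ra=\mu_{ij}(0,0)$. Extend
it coefficientwise to power series in the times and parameters whose
coefficients are polynomials in $z$. The solution of (\ref{flow}) is
$$
\mu_{ij}(t,s)=\la z^ie^{\xi(t,z)},\,z^je^{-\xi(s,z)}\ra ,
$$
so $m_\infty(t,-t)$ is the matrix of the skew-symmetric form
$$
\la f,g\ra_t:=\la fe^{\xi(t,z)},\,ge^{\xi(t,z)}\ra .
$$
For lists $F=(f_i)$ and $G=(g_j)$ of the same length, which must be even
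in the case of the Pfaffian, put
$$
\det(F\mid G):=\det\bigl(\la f_i,g_j\ra_t\bigr),\qquad
\Pf(F):=\Pf\bigl(\la f_i,f_j\ra_t\bigr).
$$
Both are multilinear and alternating in the members of each list. Hence
neither changes when $F$ is replaced by a list $F'$ obtained from it by a
linear substitution of determinant $1$. We then write $F\sim F'$.

Let $E_k:=(1,z,\dots,z^{k-1})$. Since $e^{\xi([\al],z)}=(1-\al z)^{-1}$,
a shift by $[\al]$ divides a list by $1-\al z$:
\begin{equation}
\begin{aligned}
\tau_k(t+[\al],-t-[\beta])&=
 \det\Bigl(\frac{E_k}{1-\al z}\Bigm|\frac{E_k}{1-\beta z}\Bigr),\\
\TT_{2n}(t\pm[\al])&=\Pf\bigl((1-\al z)^{\mp1}E_{2n}\bigr),
\end{aligned}
\label{shift}
\end{equation}
and likewise for repeated shifts.

\begin{lemma}\label{rows}
Fix $k\ge0$ and put $e_\al:=z^k/(1-\al z)$. Then
$$
\frac{E_{k+1}}{1-\al z}\sim(E_k,e_\al),\qquad
\frac{E_{k+2}}{(1-\al z)(1-\ga z)}\sim
\Bigl(E_k,\,e_\al,\,\frac{e_\ga-e_\al}{\ga-\al}\Bigr).
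$$
\end{lemma}

\begin{proof}
Subtract from each member of the first list, except the last, $\al$ times
its successor. This cancels the denominator. For the second list, do the
same with $\ga$, and then with $\al$ on the first $k+1$ members. The last
member is still $z^{k+1}/((1-\al z)(1-\ga z))$, which equals
$(e_\ga-e_\al)/(\ga-\al)$.
\end{proof}

\section{Factorization of the 2-Toda $\tau$-function}

We now prove the main theorem. The two cases are independent of each
other.

\begin{theorem}\label{thm1}
Formulas (\ref{main}) hold for all $2n\in A$ in case (I). They also hold
in case (II), for a suitable choice of the signs of the roots $\TT_{2n}$.
\end{theorem}

\begin{proof}[Proof in case (I)]
First let $A=\BZ_{\ge0}$. By (\ref{shift}), the coefficient of each
$\al^i\beta^j$ in (\ref{main}) is a universal polynomial in finitely many
of the entries $\mu_{kl}(t,-t)$, $k<l$. We may therefore treat these
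entries as indeterminates and work over the field they generate.

Put $N=2n$, $E=E_N$ and $e_\al=z^N/(1-\al z)$. The Gram matrix of $E$ is
now invertible. So we can subtract from $e_\al$ a linear combination of
$E$ to obtain a vector $e_\al^\perp$ orthogonal to $E$. Set
$$
K(\al,\beta):=\la e_\al^\perp,e_\beta^\perp\ra_t=-K(\beta,\al).
$$
Replacing each $e$ by $e^\perp$ makes the three matrices below block
diagonal, with first block $m_N(t,-t)$. Thus (\ref{shift}) and
Lemma~\ref{rows} give
\begin{align}
\tau_{N+1}(t+[\al],-t-[\beta])&=\det(E,e_\al\mid E,e_\beta)
 =\TT_N(t)^2K(\al,\beta),
\label{one}\\
(\ga-\al)\,\TT_{N+2}(t+[\al]+[\ga])&=\Pf(E,e_\al,e_\ga)
 =\TT_N(t)\,K(\al,\ga),
\label{two}
\end{align}
and
\begin{multline}
(\ga-\al)(\ga-\beta)\,\tau_{N+2}(t+[\al]+[\ga],-t-[\beta]-[\ga])
=\det(E,e_\al,e_\ga\mid E,e_\beta,e_\ga)\\
=\TT_N(t)^2\begin{vmatrix}K(\al,\beta)&K(\al,\ga)\\K(\ga,\beta)&0\end{vmatrix}
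=\TT_N(t)^2K(\al,\ga)K(\beta,\ga).
\label{three}
\end{multline}
Eliminate $K$ by means of (\ref{two}). Then (\ref{one}) is the formula
for $\tau_{N+1}$, and (\ref{three}) at $\ga=0$ is the formula for
$\tau_{N+2}$. The formula for $\tau_0=1$ is trivial.

If $A=\BZ$, each matrix $(\mu_{ij})_{i,j\ge-2k}$ is itself a semi-infinite
solution of (\ref{flow}). Apply the result to it and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof in case (II)]
We recover (\ref{three}) from (\ref{toda}). For even $N\in A$, put
$$
Q(\al,\beta):=\tau_{N+1}(t+[\al],-t-[\beta]).
$$
By (\ref{sym}), $Q(\al,\beta)=-Q(\beta,\al)$. In (\ref{toda}), take
$(n,m)=(N,N+1)$ and substitute
\begin{equation}
(t,s)\mapsto(t+[\al],-t),\qquad
(t',s')\mapsto(t+[\ga],-t-[\beta]-[\ga]).
\label{subst}
\end{equation}
The factors multiplying the $\tau$-functions become $(w-\ga)/(w-\al)$ on
the left and $1/((w-\beta)(w-\ga))$ on the right. For a power series
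$G(w)$, one has
$$
\Res\frac{G(w)}{w-\al}=G(\al),\qquad
\Res\frac{G(w)}{(w-\beta)(w-\ga)}=\frac{G(\ga)-G(\beta)}{\ga-\beta}.
$$
On the right, $G(\ga)=Q(\al,\ga)Q(\ga,\beta)$, while
$G(\beta)=Q(\al,\beta)Q(\ga,\ga)=0$. Each side thus reduces to one term:
\begin{multline}
(\ga-\al)(\ga-\beta)\,\TT_N(t)^2\,
\tau_{N+2}(t+[\al]+[\ga],-t-[\beta]-[\ga])\\
=Q(\al,\ga)\,Q(\beta,\ga).
\label{key}
\end{multline}
At $\beta=\al$ both sides are squares. As we are in an integral domain,
$$
Q(\al,\ga)=\pm(\ga-\al)\,\TT_N(t)\,\TT_{N+2}(t+[\al]+[\ga]),
$$
with a sign depending only on $N$. Starting from $\TT_0$ and moving
outwards, choose the roots in turn so that every sign is $+$. This is the
formula for $\tau_{N+1}$. Inserting it in (\ref{key}), cancelling
$(\ga-\al)(\ga-\beta)\TT_N(t)^2$ and putting $\ga=0$ gives the formula for
$\tau_{N+2}$. For $A=\BZ_{\ge0}$, the formula for $\tau_0=1$ is trivial.

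The cancellation fails only if $\TT_N\equiv0$. In that event, use
(\ref{subst}) with $\beta=\al$ and $(n,m)=(N+1,N+2)$, as in \cite{ASvM}.
The left side of (\ref{toda}) then has the factor $\tau_{N+1}(t,-t)=0$.
Hence $G(\ga)=G(\al)$ on the right, which by (\ref{sym}) reads
$$
\tau_{N+2}(t+[\al],-t-[\ga])^2=\TT_{N+2}(t+[\al])^2\,\TT_{N+2}(t+[\ga])^2.
$$
Take the root; its sign is fixed by setting $\ga=\al$.
\end{proof}

\begin{remark}
Replacing $t$ in (\ref{main}) by $t-[\al]$, $t-[\beta]$ or
$t-[\al]-[\beta]$ produces the other forms of the theorem listed in
\cite[(0.6), (2.9), (2.10)]{ASvM}.
\end{remark}

\section{The bilinear identity for Pfaff $\tau$-functions}

Denote the second residue in (\ref{pfaff}) by $B_{n,m}(t,t')$. The first
is then $B_{m,n}(t',t)$, so (\ref{pfaff}) says that $B$ is skew-symmetric.

\begin{theorem}\label{thm2}
Identity (\ref{pfaff}) holds for all $2n,2m\in A$ in case (I), and in case
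(II) with the signs chosen in Theorem~\ref{thm1}.
\end{theorem}

\begin{proof}[Proof in case (I)]
By the same limit as before, we may assume $A=\BZ_{\ge0}$. Put $N=2n$ and
$$
q_N(t,z):=\sum_{i=0}^N(-1)^i\Pf(E_{N+1}\setminus z^i)\,z^i .
$$
Let $\ell$ be a linear functional on polynomials in $z$, and border the
Gram matrix of $E_{N+1}$ skew-symmetrically with the last column
$(\ell(z^i))_i$. Expansion along that column shows that the resulting
Pfaffian is $\ell(q_N)$. We use two functionals.

For evaluation at $z=1/w$, pass to the list
$(1,(z-1/w)E_N)\sim E_{N+1}$. The border becomes $(1,0,\dots,0)$, and so
$$
q_N(t,1/w)=\Pf\bigl((z-1/w)E_N\bigr)=w^{-N}\TT_N(t-[w]).
$$
For $\ell=\la\,\cdot\,,(1-wz)^{-1}\ra_t$, remove from $(1-wz)^{-1}$ its
terms of degree at most $N$ in $z$. Lemma~\ref{rows} gives
$$
\sum_{j\ge0}w^j\la q_N,z^j\ra_t
=\Pf\Bigl(E_{N+1},\frac{(wz)^{N+1}}{1-wz}\Bigr)
=w^{N+1}\TT_{N+2}(t+[w]).
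$$
Therefore $\la q_N,f\ra_t=\Res\,w^N\TT_{N+2}(t+[w])f(1/w)$ for every $f$.
The choice $f=q_{2m}(t',z)e^{\xi(t'-t,z)}$ yields
$$
B_{n,m}(t,t')=
\bigl\la q_{2n}(t,z)e^{\xi(t,z)},\;q_{2m}(t',z)e^{\xi(t',z)}\bigr\ra ,
$$
and the form $\la\,,\,\ra$ is skew-symmetric.
\end{proof}

\begin{proof}[Proof in case (II)]
For $i\in\{0,1\}$, Theorem~\ref{thm1} gives
\begin{align*}
\tau_{2n+i}(t-[w],-t)&=\TT_{2n+2i}(t)\,w^{i}\,\TT_{2n}(t-[w]),\\
\tau_{2n+i+1}(t,-t-[w])&=\TT_{2n+2i}(t)\,w^{1-i}\,\TT_{2n+2}(t+[w]).
\end{align*}
Write (\ref{toda}) for the indices $(2n+i,2m+j)$, where $i,j\in\{0,1\}$,
at $s=-t$ and $s'=-t'$. Apply (\ref{sym}) to the two factors containing
$t'$, and insert the formulas above. The result is
$$
\TT_{2n+2i}(t)\,\TT_{2m+2j}(t')\,
\bigl(B_{m,n}(t',t)+B_{n,m}(t,t')\bigr)=0.
$$
If one of the four prefactors is nonzero, cancel it. Otherwise either
$\TT_{2n}\equiv\TT_{2n+2}\equiv0$ or $\TT_{2m}\equiv\TT_{2m+2}\equiv0$,
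and both residues vanish.
\end{proof}

\begin{remark}
Substituting $(t-y,t+y)$ for $(t,t')$ in (\ref{pfaff}) and expanding in
$y$ gives its Hirota form \cite[(3.2)]{ASvM}.
\end{remark}

\section{An example}

The smallest example shows which sign belongs in (\ref{main}). Let
$A=\BZ_{\ge0}$ and $\mu_{01}(0,0)=-\mu_{10}(0,0)=1$, with all other initial
entries zero. Then
$$
m_2(t,s)=\begin{pmatrix}-t_1-s_1&1\\-1&0\end{pmatrix},\qquad
\TT_0=\TT_2=1,
$$
and $\tau_1(t+[\al],-t-[\beta])=\beta-\al$. So with the usual sign of the
Pfaffian, which is also that of \cite[(2.8)]{ASvM}, the factor is
$\beta-\al$. Replacing $\TT_{2n}$ by $(-1)^n\TT_{2n}$ turns it into
$\al-\beta$, and affects neither the first formula of (\ref{main}) nor
(\ref{pfaff}). In case (II), where the signs are free, the two versions
of the theorem are equivalent.

\begin{thebibliography}{99}

\bibitem{AHvM} M.~Adler, E.~Horozov and P.~van Moerbeke,
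{\em The Pfaff lattice and skew-orthogonal polynomials},
Internat. Math. Res. Notices (1999); arXiv:solv-int/9903005.

\bibitem{ASvM} M.~Adler, T.~Shiota and P.~van Moerbeke,
{\em Pfaff $\tau$-functions}, Math. Ann. {\bf 322} (2002), 423--476.
Numbers and formulas quoted here refer to the version of July 23, 1999,
arXiv:solv-int/9909010.

\bibitem{AvM} M.~Adler and P.~van Moerbeke,
{\em Toda versus Pfaff lattice and related polynomials},
Duke Math. J. {\bf 112} (2002), 1--58; see also arXiv:solv-int/9912008.

\bibitem{C} A.~Cayley, {\em Sur les d\'eterminants gauches},
J. Reine Angew. Math. {\bf 38} (1849), 93--96.

\bibitem{K} D.~E.~Knuth, {\em Overlapping Pfaffians},
Electron. J. Combin. {\bf 3} (1996), no.~2; arXiv:math/9503234.

\bibitem{vdL} J.~van de Leur,
{\em Matrix integrals and the geometry of spinors},
J. Nonlinear Math. Phys. {\bf 8} (2001); arXiv:solv-int/9909028.

\bibitem{vdLO} J.~W.~van de Leur and A.~Yu.~Orlov,
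{\em Pfaffian and determinantal tau functions I}, arXiv:1404.6076.

\bibitem{LSXY} S.-H.~Li, B.-J.~Shen, J.~Xiang and G.-F.~Yu,
{\em Multiple skew orthogonal polynomials and 2-component Pfaff lattice
hierarchy}, arXiv:2302.02375.

\bibitem{M} M.~Ma\~nas,
{\em Multiple skew orthogonality of mixed type and the multicomponent
Pfaff--Toda hierarchy}, arXiv:2612.00619.

\bibitem{UT} K.~Ueno and K.~Takasaki, {\em Toda lattice hierarchy},
Adv. Stud. Pure Math. {\bf 4} (1984), 1--95.

\end{thebibliography}

\end{document}
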